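\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cm}{c_{\max}}
\newcommand{\Cm}{C_{\max}}
\newcommand{\dm}{d_{\max}}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimizing chemoradiotherapy for the probability of cure in a branching model of multi-site metastasis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cancer is cured only when the primary tumor and all of its metastases die out. We maximize the probability of this event over chemoradiotherapy (CRT) schedules in a continuous-time birth--death model, in which primary tumor cells independently seed any number of sites with arbitrary drug sensitivities. For an additive drug and a common metastatic growth rate, we prove that every optimal regimen has non-increasing radiation doses and a single uninterrupted course of chemotherapy. In the same setting we determine exactly which sensitivities force this course to be at the maximum dose, whatever the other parameters. If the drug acts on the primary tumor, the condition is that either no site is more sensitive than the primary tumor, or every site is between one and two times as sensitive. For every other pattern there are instances whose optimum is a nearly constant infusion below the maximum dose. With unequal growth rates, a drug holiday can be optimal. For a radio-sensitizing drug and a fixed fraction size, we prove under an explicit bound on the seeding rates that optimal radiotherapy is never split, and that chemotherapy is also uninterrupted if the metastatic growth rates agree. Finally, minimizing the expected metastatic population can yield a cure probability near zero when a probability near one is attainable.
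\end{abstract}

\section{Introduction}

A locally advanced tumor continues to shed cells while it is being treated. Radiation can remove the source of these cells, but only a systemic drug can reach those that have already left. The timing of the drug therefore involves a trade-off. A dose given early misses the cells that have yet to leave, whereas a dose given late meets colonies that may be too large to eradicate. The trade-off differs between organs, because lesions in different organs respond differently to the same drug. Whether the drug should be given without breaks \cite{norton}, and whether it should be given at the maximum tolerated dose or at a lower, metronomic dose \cite{benzekry}, are long-standing questions.

Badri, Salari, Watanabe and Leder \cite{badri}, building on \cite{badri15,salari}, formulated the joint scheduling of radiation and drug against multi-site metastatic disease. Their objective is the expected number of metastatic cells. For an additive drug they proved that optimal radiation doses are non-increasing. They also proved that the drug belongs at the start of the treatment window when all sites are relatively insensitive, and at its end when all are relatively sensitive. With mixed sensitivities, or with radio-sensitization, their computations produced \emph{split courses}, in which treatment is divided between the two ends of the window. Their primary tumor is deterministic, and they proposed a stochastic one as a direction for future work.

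The expected population is a surrogate for the clinical goal, which is cure, and it misses one side of the trade-off. A given dose reduces the expected final size of a colony by the same factor whether the colony has one cell or a million, but the chances of eradication are entirely different. The cure probability has been studied in other settings. Zaider and Minerbo \cite{zaider} computed it for a single irradiated population, and Coldman and Murray \cite{coldman} optimized it numerically in a model of drug resistance. Beil and Wein \cite{beil} used it to compare orderings of surgery, radiation and chemotherapy in a differential equation model with metastases. Haeno and Michor \cite{haeno} computed the probability of metastasis in a branching model. For a single birth--death population with a dose budget, it is optimal to give the drug as early as possible; see Celani and Puliafito \cite[Theorem 11.2]{celani}. That monotonicity argument fails once cells move between compartments of different sensitivity. We know of no earlier theorem on the structure of cure-optimal schedules in this situation.

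Here we treat the primary tumor and the metastases as one branching process and maximize its extinction probability over both schedules. The number of sites and the law of the initial disease, including occult metastases, are arbitrary. The model differs from that of \cite{badri} in two further respects: time is continuous, and every primary cell can seed. We obtain three main results.

First, for an additive drug and a common metastatic growth rate, as assumed in the case study of \cite{badri}, every optimal regimen gives the drug in one uninterrupted course (Theorem~\ref{thm:main}). No condition on the sensitivities, division rates or seeding rates is needed. The condition on growth rates cannot simply be dropped (Proposition~\ref{prop:unequal}).

Second, in the same setting we classify the sensitivities for which the maximum dose is optimal in all instances (Theorem~\ref{thm:class}). Besides the threshold at which a site is as sensitive as the primary tumor, which has a counterpart in \cite{badri}, there is a second threshold at twice that sensitivity. Outside the resulting region a reduced dose can be optimal, although the model has linear drug kill and no resistance, vasculature or immune response.

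Third, under a bound on the seeding rates, a break in all treatment is never optimal, even with radio-sensitization (Lemma~\ref{lem:break}). If the fraction size is also fixed, optimal radiotherapy is a single initial course, and chemotherapy is uninterrupted under a growth condition that includes the case of equal rates (Theorem~\ref{thm:sens}).

These conclusions differ from those for the expected population, and the difference in cure probability can be arbitrarily close to one (Proposition~\ref{prop:gap}). The proofs use standard tools of optimal control, namely adjoint variables, switching functions, relaxation and the Hamiltonian \cite{schattler}, applied to the backward equations of the branching process. The new ingredient is a second-order identity for the switching function, whose source term has a definite sign wherever an optimal regimen could withhold drug.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:opt} states the optimization problem and the results. Section~\ref{sec:num} evaluates their hypotheses for cervical cancer, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

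\section{Stochastic model of treatment and metastasis}\label{sec:model}

A regimen is a pair of measurable functions on a treatment window $[0,T]$: the daily radiation dose $d(t)$ and the daily drug dose $c(t)$. Both vanish after time $T$. Statements about doses are understood up to null sets, and sums over $i$ run from $1$ to $n$ unless indicated otherwise.

\subsection{Modeling cell-kill}

Cells of type $0$ form the primary tumor, and cells of type $i=1,\dots,n$ are at the $i$th metastatic site. We use the cell-kill terms of \cite{badri}, with each day's effect spread over that day. Treatment kills a cell of type $i$ at rate $\kappa_i(t)$, where
\begin{equation}\label{eq:kill}
\kappa_0=r+(\theta+\psi d)c,\qquad r=\alpha d+\beta d^2,\qquad \kappa_i=\omega_i c\quad(i\ge1).
\end{equation}
Here $\alpha>0$ and $\beta\ge0$ are the linear-quadratic parameters, $\theta\ge0$ and $\omega_i\ge0$ are the drug sensitivities, and $\psi\ge0$ measures radio-sensitization. We assume $\max_i\omega_i>0$. The drug is \emph{additive} if $\psi=0$.

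\subsection{Modeling growth and seeding}

Cells act independently, and a cell of type $i$ divides at rate $b_i$. A metastatic cell dies at rate $b_i-\mu_i+\kappa_i(t)$, where $0<\mu_i<b_i$. A primary cell moves to site $i$ at rate $\nu_i>0$ and dies at rate $b_0-\mu_0-\sum_i\nu_i+\kappa_0(t)$, where $0<\mu_0<b_0-\sum_i\nu_i$. Thus $\mu_0,\dots,\mu_n$ are the untreated net growth rates. Let $Z_i(t)$ be the number of cells of type $i$. The initial vector $Z(0)$ may have any distribution with finitely many cells and $Z_0(0)\ge1$.

\subsection{Modeling the probability of cure}

Let $q_i(t)$ be the probability that the progeny of a type-$i$ cell present at time $t$ survives forever. Put
\[
Q=\sum_i\nu_iq_i,\qquad F_0(q)=\mu_0q_0-b_0q_0^2+Q,\qquad F_i(q)=\mu_iq_i-b_iq_i^2\quad(i\ge1).
\]
The backward equations of the process \cite{athreya} are
\begin{equation}\label{eq:q}
q_i'=\kappa_iq_i-F_i(q)\quad(0\le i\le n),\qquad q(T)=q^*.
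\end{equation}
The vector $q^*\in(0,1)^{n+1}$ of untreated survival probabilities is the only zero of $F$ with positive coordinates, and $q_i^*=\mu_i/b_i$ for $i\ge1$. Treatment only removes cells and has bounded rates, so $0<q_i(t)\le q_i^*$. In particular,
\begin{equation}\label{eq:Fi}
F_i(q(t))\ge0\qquad(i\ge1).
\end{equation}
The probability of cure, that is, of eventual extinction of all types, is
\begin{equation}\label{eq:cure}
\Pi=G(q(0)),\qquad G(q)=\mathbb E\prod_{i=0}^n(1-q_i)^{Z_i(0)}.
\end{equation}
It accounts for local and distant control together.

\section{Optimization model and structure of optimal regimens}\label{sec:opt}

We maximize $\Pi$ subject to the continuous-time form of the constraints in \cite{badri}:
\begin{gather}
\int_0^T\gamma_jd\Big(1+\frac{\gamma_jd}{[\alpha/\beta]_j}\Big)dt\le \mathrm{BED}_j\quad(j=1,\dots,m),\qquad \int_0^Tr\,dt\ge R_{\min},\label{eq:rad}\\
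\int_0^Tc\,dt\le\Cm,\qquad 0\le c\le\cm,\qquad 0\le d\le\dm.\label{eq:drug}
\end{gather}
The constraints \eqref{eq:rad} limit the biologically equivalent dose in $m$ normal tissues with sparing factors $\gamma_j$, and require a minimum radiation effect $R_{\min}\ge0$ on the tumor. We assume that some nonzero $d$ is feasible and that $0<\Cm<\cm T$.

A drug schedule is \emph{uninterrupted} if $c>0$ on an interval, called its \emph{course}, and $c=0$ elsewhere. It is a \emph{full-dose block} if, in addition, $c=\cm$ throughout the course.

\subsection{Marginal value of treatment}

Given the kill rates, define adjoint variables by $P_i(0)=-\partial_iG(q(0))$ and
\begin{equation}\label{eq:P}
P_0'=(\mu_0-\kappa_0-2b_0q_0)P_0,\qquad P_i'=(\mu_i-\kappa_i-2b_iq_i)P_i+\nu_iP_0\quad(i\ge1).
\end{equation}
Since $P_0(0)>0$ and $P_i(0)\ge0$, we have $P_0>0$ on $[0,T]$ and $P_i>0$ on $(0,T]$. Write
\begin{gather*}
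k_i=b_iq_i,\qquad M_i=P_iq_i,\qquad B_i=b_iP_iq_i^2\qquad(0\le i\le n),\\
A_i=\nu_iP_0q_i\quad(i\ge1),\qquad D=\sum_{i=0}^nP_iF_i(q).
\end{gather*}
The first lemma identifies $M_i(t)$ as the marginal value of killing cells of type $i$ at time $t$.

\begin{lemma}\label{lem:var}
For bounded nonnegative kill rates $\kappa$ and $\tilde\kappa$,
\begin{equation}\label{eq:var}
\frac{d}{d\varepsilon}\Pi\big(\kappa+\varepsilon(\tilde\kappa-\kappa)\big)\Big|_{\varepsilon=0}=\sum_{i=0}^n\int_0^TM_i(\tilde\kappa_i-\kappa_i)\,dt.
\end{equation}
Moreover, $D(T)=0$ and
\begin{equation}\label{eq:M}
M_0'=-B_0-\sum_iA_i<0,\qquad M_i'=A_i-B_i\quad(i\ge1),\qquad D'=\sum_{i=0}^n\kappa_iM_i'.
\end{equation}
\end{lemma}

The marginal value of an additive drug is therefore the \emph{switching function} $\Phi=\theta M_0+\sum_i\omega_iM_i$. Its derivative is the Lipschitz function
\begin{equation}\label{eq:dPhi}
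\Phi'=\sum_i(\omega_i-\theta)A_i-\theta B_0-\sum_i\omega_iB_i.
\end{equation}
This is the trade-off described in the introduction. The $A_i$ terms give the effect of waiting for cells to move, and the $B_i$ terms give the cost of letting them divide. The next identity governs the balance between the two.

\begin{lemma}\label{lem:id}
Suppose that $\kappa_0=r+\theta c$ and $\kappa_i=\omega_ic$ on some interval. Fix a constant $\mu>0$, and put $\sigma=r-\mu_0+2k_0$ and $y=rq_0-F_0(q)$. Almost everywhere on that interval,
\begin{equation}\label{eq:key}
\Phi''+(\sigma+\mu)\Phi'=c\,\Gamma-\Delta,
\end{equation}
where
\begin{align*}
\Gamma&=\sum_i(\omega_i-\theta)^2A_i-\theta^2B_0-\sum_i\omega_i^2B_i,\\
\Delta&=\sum_i(\omega_i-\theta)(\mu_i-\mu)A_i+\sum_i\omega_i(\sigma+\mu-\mu_i)B_i+\theta\Big(\mu B_0+\sum_ik_iA_i+2k_0P_0y\Big).
\end{align*}
Furthermore, $\Delta>\theta\sum_ik_iA_i\ge0$ at every time $t>0$ at which $D\le rM_0$ and
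\begin{equation}\label{eq:growth}
(\omega_i-\theta)(\mu_i-\mu)\ge0,\qquad \mu_i\le\mu+(r-\mu_0)^+\qquad(i=1,\dots,n).
\end{equation}
\end{lemma}

Condition \eqref{eq:growth} always holds when $\mu_1=\dots=\mu_n=\mu$. Some of our results also use the following bound on the seeding rates:
\begin{equation}\label{eq:seed}
\sum_i\nu_i(\omega_i-\theta)^+\frac{\mu_i}{b_i}\le\theta\,\frac{\mu_0^2}{b_0}.
\end{equation}
For $\theta>0$ this is a weak restriction, since a cell seeds a metastasis far less often than it divides.

\begin{lemma}\label{lem:break}
Assume \eqref{eq:seed}, and let $\psi$ and $\mu_1,\dots,\mu_n$ be arbitrary. For any regimen, $D(t)>0$ whenever $t>0$ and some treatment is given after time $t$. If $d=c=0$ on an interval $(u,v)$ with $u>0$, and some treatment is given after $v$, then advancing all of that treatment by $v-u$ strictly increases $\Pi$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

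\subsection{Optimal regimens for an additive drug}

\begin{theorem}\label{thm:main}
Let $\psi=0$ and $\mu_1=\dots=\mu_n=\mu$. An optimal regimen exists, and every optimal regimen has the following properties.
\begin{enumerate}
\item The radiation schedule is nonzero and non-increasing.
\item The drug schedule is uninterrupted and uses the whole budget $\Cm$.
\item At almost every time in the course, either $c=\cm$, or $\Gamma>0$ and $c=\Delta/\Gamma$.
\item If \eqref{eq:seed} holds, chemotherapy begins strictly before radiotherapy ends.
\end{enumerate}
Properties 2--4 also hold when a nonzero non-increasing $d$ is prescribed and only $c$ is optimized.
\end{theorem}

Appendix~\ref{app:main} contains the proof. We next determine when the second alternative in property 3 can give a reduced dose. Consider three patterns of sensitivity:
\begin{itemize}
\item[(S1)] $\omega_i\le\theta$ for all $i$;
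\item[(S2)] $\theta\le\omega_i\le2\theta$ for all $i$;
\item[(S3)] $\theta=0$, and all nonzero $\omega_i$ are equal.
\end{itemize}

\begin{theorem}\label{thm:class}
Fix $\theta,\omega_1,\dots,\omega_n$, and consider all instances of the problem with these sensitivities, $\psi=0$, and a common metastatic growth rate.
\begin{enumerate}
\item All optimal drug schedules of all these instances are full-dose blocks if and only if one of (S1), (S2) and (S3) holds.
\item All of them start at time $0$ if and only if (S1) holds.
\item Suppose that none of (S1)--(S3) holds. Then the parameters other than $\cm$ and $\Cm$, and a number $c^*>0$, can be chosen with the following property. For every $\cm>c^*$, every $\varepsilon>0$ and all sufficiently small $\Cm$, each optimal regimen satisfies $|c-c^*|<\varepsilon$ throughout its course.
\end{enumerate}
\end{theorem}

For a particular instance outside these patterns, a low daily limit still forces a full-dose block.

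\begin{proposition}\label{prop:cap}
In the setting of Theorem~\ref{thm:main}, suppose that $\theta>0$ and $\cm(\omega_i^2-\theta\omega_i+\theta^2)\le\theta\mu$ for all $i$. Then every optimal drug schedule is a full-dose block.
\end{proposition}

Any difference between two growth rates can produce a drug holiday, for suitable values of the other parameters.

\begin{proposition}\label{prop:unequal}
For any $\mu_1>\mu_2>0$ there is an instance with $n=2$ and $\psi=0$ in which every optimal drug schedule consists of two blocks separated by a drug-free interval.
\end{proposition}

These three results are proved in Appendix~\ref{app:class}.

\begin{remark}
Under (S1), Theorems~\ref{thm:main} and \ref{thm:class} give the optimal drug schedule in closed form. Under (S2), (S3) or the condition of Proposition~\ref{prop:cap}, they reduce it to one number, the start of a block of length $\Cm/\cm$.
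\end{remark}

\begin{remark}
When all sites are more sensitive than the primary tumor, the expected metastatic population is minimized by giving the drug at the end of the window, however long the window is \cite{badri}. A delay can also be optimal for cure. Under \eqref{eq:seed}, however, Theorem~\ref{thm:main} shows that the two modalities overlap, so purely adjuvant chemotherapy is not optimal.
\end{remark}

\subsection{Optimal regimens with radio-sensitization}

By Lemma~\ref{lem:break}, under \eqref{eq:seed} radio-sensitization never justifies a break in all treatment. More can be proved when the fraction size is fixed and its timing is free. Let $d(t)\in\{0,\bar d\}$ with $\bar d>0$. The normal-tissue constraints then limit the total time under irradiation, and we replace \eqref{eq:rad} by the requirement that this time be at most $L$, where $0<L<T$. Put $\bar r=\alpha\bar d+\beta\bar d^2$ and $\bar\theta=\theta+\psi\bar d$.

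\begin{theorem}\label{thm:sens}
Assume \eqref{eq:seed}, and let $\psi\ge0$ and $\mu_1,\dots,\mu_n$ be arbitrary. The problem with fixed fraction size has an optimal regimen, and every optimal regimen has the following properties.
\begin{enumerate}
\item Radiation is given exactly on $[0,L]$. Chemotherapy uses the whole budget and begins before time $L$.
\item If \eqref{eq:growth} holds for some $\mu>0$ with $(\bar\theta,\bar r)$ in place of $(\theta,r)$, then chemotherapy is uninterrupted.
\item If, in addition, (S1) or (S2) holds with $\bar\theta$ in place of $\theta$, then it is a full-dose block.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:sens} for the proof. The hypothesis of part 2 holds if the metastatic growth rates are equal. It also holds, with $\mu=\min_{i\ge1}\mu_i$, if all $\omega_i\ge\bar\theta$ and these rates differ by at most $\bar r-\mu_0$, the rate at which radiation shrinks the primary tumor.

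\subsection{Comparison with the expected metastatic population}

\begin{proposition}\label{prop:gap}
Let $n=1$, $\psi=0$, $\omega_1>\theta$, $\omega_1\cm>\mu_1$ and $\alpha\dm+\beta\dm^2>\mu_0$, and let radiation be limited only by $\dm$. For every $\delta>0$ there are $X_0$, $\Cm$ and $T$ such that the following holds for a patient with $X_0$ primary cells and no initial metastases. The regimen that minimizes $\mathbb EZ_1(T')$, for any $T'\ge T$, has $\Pi<\delta$, whereas the optimal cure probability exceeds $1-\delta$.
\end{proposition}

This is proved in Appendix~\ref{app:gap}.

\section{Numerical illustration}\label{sec:num}

We evaluate the hypotheses at the cervical cancer parameters of \cite{badri}. All growth rates equal $\mu=\ln2/4.5\approx0.154$ per day. For fluorouracil, $\theta=7.15\times10^{-5}$ m$^2$/mg, $\psi=0$, $\cm=1000$ mg/m$^2$ per day and $\Cm=8000$ mg/m$^2$. The ratios $\zeta_i=\omega_i/\theta$ are not reliably known.

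Theorem~\ref{thm:main} gives an uninterrupted course for all values of these ratios. The condition of Proposition~\ref{prop:cap} becomes $\zeta_i^2-\zeta_i+1\le\mu/(\theta\cm)\approx2.15$. Hence the optimum is a single eight-day block whenever all $\zeta_i\in[0,1.68]$. By Theorem~\ref{thm:class}, the same is true whenever all $\zeta_i\in[1,2]$. If the division rates are equal, \eqref{eq:seed} reads $\sum_i\nu_i(\zeta_i-1)^+\le0.154$ per cell per day.

The mixed example of \cite{badri} has $\zeta_i=0.3$ in the lung and $\zeta_i=1$ elsewhere. Seeding there is proportional to the power $\xi=2/3$ of the tumor size, so the drug acts on seeding with coefficient $\xi\theta$. If we use $\xi\theta$ as the primary sensitivity in order to retain a mixed pattern, the ratios become $0.45$ and $1.5$, and the bound becomes $3.23$. Proposition~\ref{prop:cap} again gives a single block.

Finally, for $\bar d=1.8$ Gy, $\alpha=0.43$ Gy$^{-1}$ and $\alpha/\beta=12$ Gy, we have $\bar r-\mu_0\approx0.74$ per day. When \eqref{eq:seed} holds and all $\zeta_i\ge1$, Theorem~\ref{thm:sens} therefore allows the metastatic growth rates to differ by more than four times the primary growth rate.

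\section{Conclusion}\label{sec:conc}

Maximizing the probability of cure leads to a different structure of CRT than minimizing the expected metastatic population. For an additive drug and a common metastatic growth rate, the non-increasing radiation doses found in \cite{badri} remain optimal, but split chemotherapy does not. The drug is given in one course, and the patterns (S1)--(S3) are exactly those that guarantee a full dose. Under the seeding bound \eqref{eq:seed}, radio-sensitization does not make a treatment break useful either.

The results have several limitations. They describe the form of optimal regimens, but they do not establish uniqueness or give a general formula for the starting time. With radio-sensitization and freely varying fraction sizes, we have excluded only breaks in both modalities at once. The model omits weekends, drug carry-over, acquired resistance, re-oxygenation and sublinear seeding. Toxicity enters only through daily and cumulative limits, so a pause that lets normal tissue recover has no value here. The theorems say when a pause has no benefit for tumor control, and are not clinical recommendations.

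\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of Lemmas \ref{lem:var}--\ref{lem:break}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $J$ be the Jacobian matrix of $F$ at $q(t)$, and let $K=\operatorname{diag}(\kappa)$. Equations \eqref{eq:q} and \eqref{eq:P} read $q'=Kq-F$ and $P'=(J^{\top}-K)P$. The derivative $z$ of $q$ with respect to $\varepsilon$ satisfies
\[
z'=(K-J)z+\operatorname{diag}(\tilde\kappa-\kappa)q,\qquad z(T)=0.
\]
Hence $(P\cdot z)'=\sum_{i=0}^nM_i(\tilde\kappa_i-\kappa_i)$. The function $G$ is smooth on $(0,1)^{n+1}$, so the derivative of $\Pi$ is $-P(0)\cdot z(0)$. Integration gives \eqref{eq:var}.

Next, $M_i'=(J^{\top}P)_iq_i-P_iF_i$, and expanding this gives the first two formulas in \eqref{eq:M}. Finally,
\[
D'=P^{\top}(J-K)F+P^{\top}J(Kq-F)=P^{\top}JKq-P^{\top}KF=\sum_{i=0}^n\kappa_iM_i',
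\]
and $D(T)=0$ because $F(q^*)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Equations \eqref{eq:q} and \eqref{eq:P} give, for $i\ge1$,
\begin{align*}
A_i'&=\big((\omega_i-\theta)c-\sigma-\mu_i+k_i\big)A_i,\\
B_i'&=(\omega_ic-\mu_i)B_i+k_iA_i,\\
B_0'&=(\theta c+r-\mu_0)B_0-2k_0P_0Q.
\end{align*}
Differentiate \eqref{eq:dPhi} and add $(\sigma+\mu)\Phi'$. The result is
\begin{multline*}
c\,\Gamma-\sum_i(\omega_i-\theta)(\mu_i-\mu)A_i-\sum_i\omega_i(\sigma+\mu-\mu_i)B_i\\
-\theta\Big(\mu B_0+\sum_ik_iA_i+(\sigma+r-\mu_0)B_0-2k_0P_0Q\Big).
\end{multline*}
We have $\sigma+r-\mu_0=2(r-\mu_0+k_0)$, $B_0=k_0P_0q_0$ and $y=(r-\mu_0+k_0)q_0-Q$. The last two terms in the parentheses therefore sum to $2k_0P_0y$, which proves \eqref{eq:key}.

Suppose that $D\le rM_0$. By \eqref{eq:Fi}, $P_0F_0\le D\le rP_0q_0$, so $y\ge0$. It follows that $r-\mu_0+k_0\ge Q/q_0>0$, and hence $\sigma>(r-\mu_0)^+$. Under \eqref{eq:growth}, every term of $\Delta$ is then nonnegative and $\sigma+\mu-\mu_i>0$. For $t>0$ the second sum in $\Delta$ is positive, because all $B_i>0$ and some $\omega_i>0$.
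\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:break}]
The only properties of the kill rates that we use are $\kappa_0\ge\theta c$ and $\kappa_i=\omega_ic$. If $q$ and $\tilde q$ solve the differential equations in \eqref{eq:q} with rates $\kappa\le\tilde\kappa$, then $w=q-\tilde q$ satisfies
\begin{equation}\label{eq:comp}
-w_i'=\big(\mu_i-\kappa_i-b_i(q_i+\tilde q_i)\big)w_i+\mathbf 1_{\{i=0\}}\sum_{j=1}^n\nu_jw_j+(\tilde\kappa_i-\kappa_i)\tilde q_i.
\end{equation}
Thus $w\ge0$ is preserved backward in time. If $w(t)\ge0$ and $w(t)\ne0$, then $w_0>0$ at all earlier times. Comparing with the untreated solution $q^*$, we also see that $q(t)\ne q^*$ whenever some treatment is given after $t$.

Let $f(t)=F_0(q(t))$. Then
\[
f'=(\mu_0-2k_0)(\kappa_0q_0-f)+\sum_i\nu_i(\omega_icq_i-F_i).
\]
Where $f<0$ we have $k_0>\mu_0$, and so $(\mu_0-2k_0)q_0=f-Q-b_0q_0^2\le-Q-\mu_0^2/b_0$. Using \eqref{eq:Fi}, $q_i\le\mu_i/b_i$ and \eqref{eq:seed}, we obtain at almost all such times
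\[
f'\le(2k_0-\mu_0)f+c\Big(\sum_i\nu_i(\omega_i-\theta)q_i-\theta\frac{\mu_0^2}{b_0}\Big)<0.
\]
A negative value of $f$ would therefore persist until time $T$, whereas $f(T)=0$. Hence $F(q(t))\ge0$ coordinatewise. If some treatment is given after $t$, then $q(t)\ne q^*$, so $F(q(t))\ne0$. This gives $D(t)>0$ for $t>0$.

On the break $(u,v)$ we have $q'=-F(q)$, so $q(u)\ge q(v)$ and $q(u)\ne q(v)$. The advanced regimen has $\tilde q(u)=q(v)$ and the same kill rates on $[0,u]$. By \eqref{eq:comp}, $\tilde q(0)\le q(0)$ and $\tilde q_0(0)<q_0(0)$. Since $Z_0(0)\ge1$, its cure probability is strictly larger.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first isolate a step that is also needed for Theorem~\ref{thm:sens}. Recall that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

\begin{lemma}\label{lem:interval}
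Suppose that \eqref{eq:key} holds on a compact interval, that
\begin{equation}\label{eq:bath}
c=\cm\ \text{on }\{\Phi>\eta\},\qquad c=0\ \text{on }\{\Phi<\eta\}
\end{equation}
for some constant $\eta$, and that $\Delta>0$ almost everywhere on $\{\Phi\le\eta\}$. Then $I=\{\Phi\ge\eta\}$ is an interval and $c>0$ almost everywhere on $I$. Almost everywhere on $\{\Phi=\eta\}$ we have $\Phi'=0$, $\Gamma>0$ and $c=\Delta/\Gamma$.
\end{lemma}

\begin{proof}
If $I$ is not an interval, there are $u<v$ with $\Phi(u)=\Phi(v)=\eta$ and $\Phi<\eta$ on $(u,v)$. Then $\Phi'(u)\le0\le\Phi'(v)$. But $c=0$ on $(u,v)$, so \eqref{eq:key} shows that $\Phi'(t)\exp\int_u^t(\sigma+\mu)$ is strictly decreasing there. This is a contradiction. Since $\Phi$ and $\Phi'$ are Lipschitz, $\Phi'=\Phi''=0$ almost everywhere on $\{\Phi=\eta\}$. At those times \eqref{eq:key} gives $c\,\Gamma=\Delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
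\emph{Step 1: existence.} Relax the problem by replacing $d^2$ with a new control $e$, where $(d,e)$ takes values in the compact convex set $\mathcal K=\{(d,e):d^2\le e\le d\,\dm\}$. The kill rates and the integral constraints are linear in $(d,e,c)$, so the feasible set is convex and weak-$*$ sequentially compact. The solutions of \eqref{eq:q} are uniformly Lipschitz. Along a weak-$*$ convergent sequence of controls, any uniform limit of them solves \eqref{eq:q} for the limit control. Hence $\Pi$ is sequentially continuous and attains its maximum.

By \eqref{eq:var}, with $M_0$ and $\Phi$ held fixed at a relaxed optimum, that optimum maximizes $\int M_0r$ over feasible radiation controls and $\int\Phi c$ over feasible drug schedules. Suppose that $e>d^2$ on a set of positive measure. For some $\varepsilon>0$, both points $(d,e)\pm\varepsilon(1,\dm)$ lie in $\mathcal K$ on a subset of positive measure. Divide that subset into an earlier and a later half of equal measure, and use the plus sign on the first and the minus sign on the second. This preserves $\int d$ and $\int e$. It strictly increases $\int M_0r$, because $M_0$ is strictly decreasing. The contradiction shows that $e=d^2$. Thus the relaxed and the original problem have the same optima.

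\emph{Step 2: radiation.} Since $M_0>0$ and some nonzero schedule is feasible, an optimal $d$ is nonzero. Its non-increasing rearrangement is feasible. Let $\tilde r$ be the kill rate of the rearrangement, and put $U(t)=\int_0^t(\tilde r-r)$. Then $U\ge0$ and $U(0)=U(T)=0$, so
\[
0\ge\int_0^TM_0(\tilde r-r)\,dt=\int_0^T(-M_0')U\,dt.
\]
As $M_0'<0$, this forces $U=0$, which proves property 1. We take $r$ to be right-continuous.

\emph{Step 3: the switching rule.} The schedule $c$ maximizes $\int\Phi c$ subject to \eqref{eq:drug}, and $\Phi>0$ on $(0,T]$. It therefore uses the whole budget and places it where $\Phi$ is largest. That is, \eqref{eq:bath} holds for some $\eta$. Steps 1--3 have not used the equality of the growth rates.

\emph{Step 4: the sign of $\Delta$.} By \eqref{eq:bath}, $c\,\Phi'=\cm\frac{d}{dt}(\Phi-\eta)^+$ almost everywhere. Lemma~\ref{lem:var} gives $D'=rM_0'+c\,\Phi'$ and $D(T)=0$, so
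\[
D(t)=\int_t^Tr\,(-M_0')\,ds+\cm(\Phi(t)-\eta)^+-\cm(\Phi(T)-\eta)^+.
\]
Since $r$ is non-increasing and $-M_0'>0$, the integral is at most $r(t)(M_0(t)-M_0(T))$. Therefore
\begin{equation}\label{eq:energy}
D(t)\le r(t)M_0(t)\qquad\text{whenever }\Phi(t)\le\eta.
\end{equation}
By Lemma~\ref{lem:id}, $\Delta>0$ at all such times $t>0$. Lemma~\ref{lem:interval} now gives properties 2 and 3.

\emph{Step 5: overlap.} Let $t_1$ be the left endpoint of $I$. If radiotherapy has ended by time $t_1$, then $t_1>0$, $\Phi(t_1)=\eta$ and $r(t_1)=0$. Inequality \eqref{eq:energy} gives $D(t_1)\le0$, which contradicts Lemma~\ref{lem:break} when \eqref{eq:seed} holds.

Steps 3--5 use only that $d$ is nonzero and non-increasing and that $c$ is optimal for this $d$. This proves the last assertion.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:class} and Propositions \ref{prop:cap} and \ref{prop:unequal}}\label{app:class}

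\begin{proof}[Proof of Theorem~\ref{thm:class}]
For any constant $s$,
\begin{equation}\label{eq:shift}
\Gamma-s\Phi'=\sum_i(\omega_i-\theta)(\omega_i-\theta-s)A_i-\theta(\theta-s)B_0-\sum_i\omega_i(\omega_i-s)B_i.
\end{equation}

\emph{Step 1: sufficiency.} Under (S1) we have $\theta>0$, and \eqref{eq:dPhi} gives $\Phi'<0$. By \eqref{eq:bath}, the schedule is a full-dose block starting at $0$. Under (S2) take $s=\theta$ in \eqref{eq:shift}, and under (S3) take $s=\max_i\omega_i$. In both cases $\Gamma\le0$ wherever $\Phi'=0$. By Lemma~\ref{lem:interval}, the set $\{\Phi=\eta\}$ is null, so $c=\cm$ throughout the course.

\emph{Step 2: a drug-free reference instance.} Suppose that (S1) fails. Take $b_0=\dots=b_n=b$ and $\mu_0=\dots=\mu_n=\mu<b$. Let $\nu_i=\nu p_i$, where $p$ is a positive probability vector and $\nu>0$ is small. Choose the limits in \eqref{eq:rad} so that $d\equiv\dm$ is feasible. Since $M_0>0$, every optimal regimen then has $d\equiv\dm$. Thus $r$ is a positive constant, which we can prescribe through $\dm$.

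In this step all functions are computed for $c\equiv0$. Then $q_i=\mu/b$ for $i\ge1$, and $D=r(M_0-M_0(T))\le rM_0$. By Lemma~\ref{lem:id}, $\Delta>0$ on $(0,T]$ and
\begin{equation}\label{eq:mono}
\Phi'(t)\exp\int_0^t(\sigma+\mu)\quad\text{is strictly decreasing.}
\end{equation}
We will arrange that $\Phi'(t^*)=0$ for some $t^*\in(0,T)$ and, if (S2) and (S3) also fail, that $\Gamma(t^*)>0$. By \eqref{eq:mono}, $t^*$ is then the unique maximizer of $\Phi$.

\emph{Case $\theta>0$.} Choose $p$ with $\sum_ip_i(\omega_i-\theta)>0$. If (S2) fails, require also that
\begin{equation}\label{eq:p}
\sum_ip_i(\omega_i-\theta)(\omega_i-2\theta)>0.
\end{equation}
If some $\omega_i>2\theta$, both inequalities hold when $p$ is concentrated near that site. Otherwise the failure of (S1) and (S2) gives sites with $\omega_j<\theta<\omega_i$. Weight these two so that $\sum_lp_l(\omega_l-\theta)=0$. The sum in \eqref{eq:p} then equals $\sum_lp_l(\omega_l-\theta)^2>0$, and a small perturbation gives a positive $p$ satisfying both inequalities.

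Start from one primary cell. Then $P_0(0)=1$ and $P_i(0)=0$ for $i\ge1$, so
\[
\Phi'(0)=\frac{\nu\mu}{b}\sum_ip_i(\omega_i-\theta)-\theta b\,q_0(0)^2.
\]
At $r=0$ we have $q_0(0)=q_0^*>\mu/b$, so we can fix $\nu$ small enough that $\Phi'(0)<0$. For $r>\mu$, equation \eqref{eq:q} gives $q_0(0)\le e^{-(r-\mu)T}+\nu/(r-\mu)$, so $\Phi'(0)>0$ for large $r$. Let $r_0>0$ be the largest value at which $\Phi'(0)=0$. A slight increase of $r$ from $r_0$ makes $\Phi'(0)$ positive. If \eqref{eq:p} holds, then \eqref{eq:shift} with $s=\theta$ gives $\Gamma(0)>0$ at $r=r_0$.

\emph{Case $\theta=0$.} Label the sites so that $\omega_1$ is the smallest positive sensitivity. If (S3) fails, choose $p$ with $\sum_ip_i\omega_i(\omega_i-\omega_1)>0$; otherwise take any $p$. Fix $r>0$. Start from one primary cell together with, with probability $\pi$, one cell at site $1$. Then $G(q)=(1-q_0)(1-\pi q_1)$ and
\[
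\Phi'(0)=\Big(1-\frac{\pi\mu}{b}\Big)\frac{\nu\mu}{b}\sum_ip_i\omega_i-\pi\omega_1\big(1-q_0(0)\big)\frac{\mu^2}{b}.
\]
This is strictly decreasing in $\pi$ and positive at $\pi=0$. For small $\nu$ it is negative at $\pi=1$, because $q_0(0)\le q_0^*\to\mu/b<1$ as $\nu\to0$. Let $\pi_0\in(0,1)$ be its zero. A slight decrease of $\pi$ from $\pi_0$ makes $\Phi'(0)$ positive. If (S3) fails, then \eqref{eq:shift} with $s=\omega_1$ gives $\Gamma(0)>0$ at $\pi=\pi_0$.

In either case, at the critical parameter $r_0$ or $\pi_0$, property \eqref{eq:mono} gives $\Phi'(\delta)<0$ for every $\delta\in(0,T)$. Fix such a $\delta$. If $\Gamma(0)>0$, take it small enough that $\Gamma>0$ on $[0,\delta]$. Now perturb the parameter slightly so that $\Phi'(0)>0$. The other strict inequalities persist, and $\Phi'$ has the required zero $t^*\in(0,\delta)$.

\emph{Step 3: small drug budgets.} Fix $\cm$, let $\Cm\to0$, and take any optimal regimens. By Gronwall's inequality, $q$ and $P$ converge uniformly to their drug-free values. So do $\Phi$, $\Phi'$, $\sigma$, $\Gamma$ and $\Delta$, which are polynomials in $q$ and $P$. On $[t^*/2,T]$, the function $\Delta$ is eventually bounded away from zero and $\Gamma$ is bounded. Property 3 of Theorem~\ref{thm:main} therefore bounds $c$ below by a positive constant on $I\cap[t^*/2,T]$, so the length of this set tends to zero. The interval $I=\{\Phi\ge\eta\}$ contains the maximizers of $\Phi$, which tend to $t^*$. Hence $I$ shrinks to $t^*>0$. This proves the necessity in part 2.

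Finally, suppose that (S1)--(S3) all fail. Let $c^*=\Delta(t^*)/\Gamma(t^*)>0$, computed in the drug-free instance, and let $\cm>c^*$. For small $\Cm$ we have $I\subset(0,T)$, and
\[
\Phi''=\cm\Gamma-\Delta-(\sigma+\mu)\Phi'>0\qquad\text{on }\{\Phi>\eta\}.
\]
On a component of this open set, $\Phi$ would be strictly convex, equal to $\eta$ at both ends, and larger than $\eta$ inside. The set is therefore empty. Thus $\Phi=\eta$ on $I$, and Lemma~\ref{lem:interval} gives $c=\Delta/\Gamma$ there. This ratio converges to $c^*$ uniformly on $I$, which proves part 3 and the necessity in part 1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
For $i\ge1$ we have $k_i'=k_i(k_i-\mu+\omega_ic)$ and $k_i(T)=\mu$. If $k_i$ were ever below $\mu-\omega_i\cm$, it would decrease from then on and could not reach $\mu$. Hence $\theta k_i\ge\theta(\mu-\omega_i\cm)\ge\cm(\omega_i-\theta)^2$. On $\{\Phi=\eta\}\cap(0,T]$, inequality \eqref{eq:energy} and Lemma~\ref{lem:id} give
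\[
c\,\Gamma\le\cm\sum_i(\omega_i-\theta)^2A_i\le\theta\sum_ik_iA_i<\Delta.
\]
By Lemma~\ref{lem:interval} this set is null, so $c=\cm$ throughout the course.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unequal}]
Take $\theta=0$, $\omega_1=\omega_2=1$, $b_0=b_1=b_2=b>\mu_1$ and $\mu_0=\nu_1=\nu_2=\nu$. Start from one primary cell together with, with probability $\pi$, one cell at site $1$. Consider first the untreated process. Here $q\equiv q^*$, the function $\Phi$ does not depend on $T$, and $\sigma=\sqrt{\nu^2+4\nu(\mu_1+\mu_2)}$. As in the case $\theta=0$ above, for small $\nu$ there is $\pi\in(0,1)$ at which $\Phi'(0)=0$, and $\Phi'(0)$ is strictly decreasing in $\pi$. At this value, $B_1(0)=A_1(0)+A_2(0)$ and $B_2(0)=0$. Identity \eqref{eq:key} with $\mu=\mu_2$ gives
\[
\Phi''(0)=(\mu_1-\mu_2)A_2(0)-\sigma\big(A_1(0)+A_2(0)\big).
\]
This is positive for small $\nu$, since $A_1/A_2=\mu_1/\mu_2$. Choose $T$ so small that $\Phi''>0$ on $[0,T]$. Then increase $\pi$ slightly, so that in addition $\Phi'(0)<0<\Phi'(T)$. Let $t^*\in(0,T)$ be the minimizer of $\Phi$, and fix $\ell>0$ with $2\ell<\min(t^*,T-t^*)$.

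Now take $\dm$ and $\cm$ small, let \eqref{eq:rad} be slack, and put $\Cm=\cm(T-\ell)$. By \eqref{eq:key} and continuous dependence, the switching function of every feasible regimen is strictly convex and has its minimizer within $\ell$ of $t^*$. By Steps 1--3 of Appendix~\ref{app:main}, optimal regimens exist, exhaust the drug budget and satisfy \eqref{eq:bath}. Hence $c=\cm$ except on an interval of length $\ell$ containing the minimizer, where $c=0$. That interval lies in $[t^*-2\ell,t^*+2\ell]\subset(0,T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sens}}\label{app:sens}

\begin{proof}
Write $d=x\bar d$ with $x\in\{0,1\}$. Relax the problem by allowing, at each time, a probability distribution on the four actions $(x,c)\in\{0,1\}\times\{0,\cm\}$, with kill rates and resource use averaged. Every original regimen is such a mixture. A relaxed optimum exists by the compactness argument of Appendix~\ref{app:main}. Lemma~\ref{lem:break} applies to it, because the averaged rates satisfy $\kappa_0\ge\theta c$ and $\kappa_i=\omega_ic$.

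By \eqref{eq:var}, a relaxed optimum maximizes the linear functional $\sum_{i=0}^n\int M_i\kappa_i$ subject to the two budget constraints. Giving no treatment satisfies both strictly, so there are Lagrange multipliers $a,\eta\ge0$ with complementary slackness. At almost every time, the optimum uses only actions that maximize
\[
h_{x,c}(t)=x(\bar rM_0-a)+c(\Phi-\eta)+\psi\bar d\,x\,c\,M_0.
\]
If $a=0$, radiation would be given at all times. If $\eta=0$, the maximum drug dose would be given at all times. Both are infeasible, so $a,\eta>0$ and both budgets are exhausted.

Let $W=\max_{x,c}h_{x,c}\ge0$. This function is Lipschitz, and at an interior point of differentiability its derivative equals that of every maximizing $h_{x,c}$. Averaging over the actions in use gives $W'=\sum_{i=0}^n\kappa_iM_i'=D'$. Hence $W=D+W(T)\ge D$. Let $t_e$ be the time at which all treatment ends. By Lemma~\ref{lem:break},
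\begin{equation}\label{eq:W}
W\ge D>0\qquad\text{on }(0,t_e),
\end{equation}
so the action $(0,0)$ is not used there.

The function $\chi=h_{1,\cm}-h_{0,\cm}=(\bar r+\psi\bar d\cm)M_0-a$ is strictly decreasing. At times in $(0,t_e)$ with $\chi>0$, every maximizing action has $x=1$. At those with $\chi<0$ we also have $h_{1,0}\le\chi<0$, so the only maximizer is $(0,\cm)$. Consequently $x=1$ on an initial interval, which must be $[0,L]$, and $x=0$ afterwards. In particular, every relaxed optimum is an original regimen, and the two problems have the same optima.

Put $\bar\Phi=\bar\theta M_0+\sum_i\omega_iM_i\ge\Phi$. On $[0,L]$, rule \eqref{eq:bath} holds with $\bar\Phi$ in place of $\Phi$, and
\begin{equation}\label{eq:Wbar}
W=\bar rM_0-a+\cm(\bar\Phi-\eta)^+.
\end{equation}
If $t_e=L$, all of the drug is given during $[0,L]$. If $t_e>L$, then \eqref{eq:W} and continuity give $\cm(\Phi(L)-\eta)=W(L)>0$. Thus $\bar\Phi(L)>\eta$, and $c=\cm$ on $(L-\delta,t_e)$ for some $\delta>0$. This proves part 1.

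On $[0,L]$ we have $\kappa_0=\bar r+\bar\theta c$, so Lemma~\ref{lem:id} applies with $(\bar\theta,\bar r,\bar\Phi)$. By \eqref{eq:Wbar}, $D\le W\le\bar rM_0$ wherever $\bar\Phi\le\eta$. Under the hypothesis of part 2, Lemmas~\ref{lem:id} and \ref{lem:interval} show that the drug given during $[0,L]$ forms one course. If $t_e>L$, this course contains $(L-\delta,L]$ and continues at full dose until $t_e$. This proves part 2. Under the hypothesis of part 3, Step 1 of the proof of Theorem~\ref{thm:class} shows that $\{\bar\Phi=\eta\}\cap[0,L]$ is null, so the whole course is at full dose.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}

\begin{proof}
Put $\Cm=\cm\ell$, and let $V(s)=\int_s^\infty c$ be the dose remaining at time $s$. Then
\[
\mathbb EZ_1(T')=\nu_1X_0\int_0^{T'}\exp\Big(\mu_0s-\int_0^sr+\mu_1(T'-s)-\theta V(0)-(\omega_1-\theta)V(s)\Big)ds.
\]
The unique minimizer has $d\equiv\dm$ and $c=\cm$ on $[T-\ell,T]$, because this regimen maximizes $\int_0^sr$ and $V(s)$ for all $s$ simultaneously.

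Consider this regimen with $T\ge\ell+1$. The first event in the life of a primary cell is a migration before time $1$ with a probability $p>0$ that does not depend on $\ell$ or $T$. For fixed $\ell$, the value $q_1(T-\ell)$ is a positive constant, and $-q_1'=\mu_1q_1-b_1q_1^2$ before time $T-\ell$. Thus $q_1\to\mu_1/b_1$ uniformly on $[0,1]$ as $T\to\infty$. For each $\ell$ and all large $T$, we conclude that $\Pi\le(1-p\mu_1/(2b_1))^{X_0}$. Fix $X_0$ so that this bound is less than $\delta$.

Now keep $d\equiv\dm$ and give the block on $[0,\ell]$ instead. With $\rho=\alpha\dm+\beta\dm^2-\mu_0>0$ and $\lambda=\omega_1\cm-\mu_1>0$, equation \eqref{eq:q} gives $q_1(t)\le e^{-\lambda(\ell-t)}$ on $[0,\ell]$ and
\[
q_0(0)\le e^{-\rho\ell}+\nu_1\int_0^\ell e^{-\rho t-\lambda(\ell-t)}dt.
\]
The right side does not depend on $T$ and tends to zero as $\ell\to\infty$. Choose $\ell$ so that it is less than $\delta/X_0$, which gives $\Pi>1-\delta$ for this regimen. Finally, choose $T$ as in the preceding paragraph.
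\end{proof}

\end{document}
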